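# Limits of Qualitative Synergy in Networks of Bounded In-Degree

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Wellman's reduction rules show that a qualitative probabilistic network made of positive influences and negative synergies has an expected utility that is increasing and submodular in its decisions. This paper asks whether every such utility can be assembled, at least approximately, from relations among a few variables at a time. For influences alone, two predecessors per node suffice.

For synergies no fixed number does. Consider networks with $n$ binary decisions, no observations, and at most $k\ge2$ predecessors per node, whose signs entail that expected utility is increasing and submodular. Their size, depth, and finite variable domains are unrestricted. I construct an increasing submodular function that the gain in expected utility of such a network cannot approximate within a factor smaller than $n^{1/3}\exp(-O(\sqrt{k\log k\log n}))$. When all variables are binary, the bound improves to $\Omega(n^{1/3}/(k^2\log n))$.

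The first bound rests on a sharp family of inequalities that records the in-degree of a network after all its chance variables have been removed.

## 1. Introduction

A qualitative probabilistic network (QPN) describes a decision problem by signs [16]. Influences state which way one variable moves another, and synergies state whether two influences reinforce or weaken each other. Wellman's Theorems 4.3 and 7.3 carry both kinds of sign through the removal of a variable. In particular, if every local relation is increasing with diminishing returns, so is expected utility.

The natural strengthening of these theorems is a converse. Given a utility with diminishing returns, is there a network of small relations that produces it, and whose signs explain why returns diminish? The modeler may invent any number of intermediate variables and give each as many values as desired.

The answer is no, even if errors by a factor of nearly $n^{1/3}$ are tolerated, where $n$ is the number of binary decisions. A bound with this exponent was known for coverage functions, which are the utilities produced by noisy OR models [6]. I show that it holds for every fixed in-degree, with arbitrary local tables over arbitrary finite domains.

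### 1.1. Motivation

The question matters for three reasons.

(1) *Canonical models.* Wellman suggests easing the specification of synergies with standard patterns such as the noisy OR [16, Section 7.2]. One might hope that a richer finite library of subsynergistic patterns would be universal. No library of bounded arity comes close.

(2) *Decomposition.* Large tables are commonly split by inserting intermediate variables, a practice called divorcing [14]. This can always be done so that the signs still entail monotonicity. It cannot always be done so that they still entail diminishing returns.

(3) *Information lost in reduction.* The reduction rules report one synergy sign for each pair of decisions. A sparse network entails further inequalities among plans, which those signs do not imply.

### 1.2. Preview of the paper

Section 2 defines the networks and gives an example. Section 3 reduces networks with arbitrary signs to a standard form. Section 4 derives the inequalities that bounded in-degree imposes. Section 5 turns them into the main lower bound, and Section 6 improves its dependence on the in-degree for binary variables. Section 7 discusses earlier work, and Section 8 concludes. Proofs are collected in Appendix A.

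## 2. Subsynergistic Networks

### 2.1. Network models

A network is a finite acyclic directed graph with three kinds of node. The *decisions*, indexed by $N=\{1,\dots,n\}$, are binary and have no predecessors. Each *chance variable* has a finite, totally ordered domain with at least two values. The *value node* $v$ has no successors. The *in-degree* of the network is the largest number of predecessors of any node, including $v$.

A *model* supplies a utility $u$, which is a function of the predecessors of $v$, and a conditional probability table for each chance variable. The table of a variable $c$ with values $0,\dots,q$ is described by its *tails*

$$f_t(x)=\Pr(c\ge t\mid x),\qquad t=1,\dots,q,$$

where $x$ is an assignment to the predecessors of $c$.

A QPN gives each link a sign in $\{+,-,?\}$, and each pair of links into a common node a sign in $\{+,-,0,?\}$. The influence $S^+(a,c)$ requires every tail of $c$ to be increasing in $a$. The synergy $Y^-(\{a,b\},c)$ requires every tail to have *decreasing differences* in $a$ and $b$: the effect of raising $a$ is a decreasing function of $b$. Opposite signs reverse these conditions, $0$ requires both directions, and $?$ requires nothing. Signs at $v$ place the same conditions on $u$.

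These are Definitions 3.4, 3.5, 7.2 and 7.4 of [16], imposed at every assignment to the predecessors. Monotonicity is always meant weakly.

A *plan* is the set $S\subseteq N$ of decisions set to 1. The *gain* $g(S)$ of a model is the expected utility of $S$ minus that of $\emptyset$. I write $g(i)$ for $g(\{i\})$. A set function is *submodular* if it has decreasing differences in every pair of elements. It is a *polymatroid* if it is also increasing and vanishes at $\emptyset$.

**Definition 2.1** (*Subsynergistic network*). A QPN is *subsynergistic* if every model satisfying its signs has a polymatroid gain. For $k\ge2$, let $\mathcal N_k$ be the set of gains of models of subsynergistic QPNs of in-degree at most $k$. Let $\mathcal B_k\subseteq\mathcal N_k$ be the set obtained when all chance variables are binary.

The definition refers to what the signs entail. It therefore includes every QPN for which any sound inference procedure concludes that the gain is a polymatroid.

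### 2.2. Example: Redundant pumps

Three pumps are available, and each can meet half of a fixed demand. The gain from running a set $S$ of them is $\min(|S|,2)$. A single value node with three predecessors represents this function.

To lower the in-degree, one might merge two pumps $a$ and $b$ into their total $c=a+b$. The resulting model computes the right gain. However, the tail $\Pr(c\ge1)=a+b-ab$ has strictly decreasing differences, while $\Pr(c\ge2)=ab$ has strictly increasing ones. The synergy on $c$ must be labeled $?$, and the new QPN no longer entails diminishing returns. Section 4 shows that every other attempt with in-degree two also fails.

## 3. Standard Models

For influences alone, the converse of the reduction rule is elementary.

**Proposition 3.1.** *Every increasing function $g$ with $g(\emptyset)=0$ is the gain of a model of a binary QPN that has in-degree at most two and only positive links.*

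To study synergies, we first dispose of mixed signs.

**Definition 3.1** (*Standard model*). A model is *standard* if its utility and all its tails are increasing and have decreasing differences in every pair of arguments.

**Theorem 3.2.** *The class $\mathcal N_k$ consists exactly of the gains of standard models of in-degree at most $k$. The same holds for $\mathcal B_k$ and binary standard models. Both classes are closed under nonnegative linear combinations. They are also closed under passing from $g$ to*

$$\tilde g(S)=g\Big(B\cup\bigcup_{i\in S}A_i\Big)-g(B),\qquad S\subseteq\{1,\dots,m\},\tag{1}$$

*for any plans $B,A_1,\dots,A_m$.*

Operation (1) takes the plan $B$ as already adopted and treats each plan $A_i$ as a single decision.

## 4. Overlap Inequalities

**Definition 4.1** (*Overlap*). The overlap of a plan $A$ is

$$D_g(A)=\sum_{i\in A}g(i)-g(A).$$

Overlap is nonnegative for every polymatroid. In the pump example it is zero for each pair and one for the triple. We will see that in a network of in-degree $k$, any overlap must already be visible in plans of size $k$, however deep the network is.

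The main tool replaces a table by one that consults only one predecessor at a time.

**Lemma 4.1.** *Let $c$ be a variable of a standard model whose predecessors form a set $P$ of decisions, and let $f_t$ be its tails. There is a table for $c$, with tails $f'_t$, such that:*

(1) *$f'_t\le f_t$, with equality at $\emptyset$ and at $P$;*

(2) *the table is a mixture, with fixed weights, of deterministic tables, each an increasing function of at most one decision.*

For binary $c$ this is the familiar fact that a submodular function has an additive lower bound that is tight at both ends. With more values, the bounds for different $t$ must be chosen together, so that they remain the tails of a distribution.

**Theorem 4.2.** *Let $n\ge k\ge2$, and let the weights $\lambda_A\ge0$, $A\subseteq N$, satisfy*

$$\sum_{A\supseteq P}\lambda_A\ge1\quad\text{for every }P\subseteq N\text{ with }|P|=k.\tag{2}$$

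*Then every $g\in\mathcal N_k$ satisfies*

$$D_g(N)\le\sum_A\lambda_AD_g(A).\tag{3}$$

*Conversely, if nonnegative weights violate (2), some $g\in\mathcal B_k$ violates (3).*

Two instances are

$$D_g(N)\le\sum_{|A|=k}D_g(A)\tag{4}$$

and $(n-k)D_g(N)\le\sum_iD_g(N\setminus\{i\})$. Inequality (4) shows that each additional predecessor adds expressive power that hidden variables cannot supply.

**Corollary 4.3.** *For $k\ge2$, the function $\min(|S|,k)$ on $k+1$ decisions belongs to $\mathcal B_{k+1}$ but not to the closure of $\mathcal N_k$.*

## 5. A Polynomial Lower Bound

Say that $g$ *approximates $r$ within $\rho$* if $r(S)\le g(S)\le\rho\,r(S)$ for all plans $S$. Since utilities can be rescaled, this covers errors in both directions.

The lower bound comes from a family of plans with two properties. Under every gain in $\mathcal N_k$, these plans are on average not much worse than random plans. Under a suitable polymatroid, they are all far worse.

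### 5.1. Towers of plans

**Definition 5.1** (*Tower*). Let $m\ge k\ge2$ and $L\ge1$. A *$(k,m,L)$-tower* consists of disjoint finite sets $W_0=N,W_1,\dots,W_L$. Each $x\in W_\ell$ with $\ell\ge1$ has *children* $x(1),\dots,x(m)\in W_{\ell-1}$, with repetitions allowed. For $x$ uniform in $W_\ell$, any $j\le k$ distinct positions $i_1,\dots,i_j$, and any $y_1,\dots,y_j\in W_{\ell-1}$, we require

$$\tfrac12|W_{\ell-1}|^{-j}\le\Pr\big(x(i_1)=y_1,\dots,x(i_j)=y_j\big)\le2|W_{\ell-1}|^{-j}.\tag{5}$$

The plan $A(x)$ is $\{x\}$ for $x\in W_0$. Otherwise it is the union of the plans of the children of $x$.

For a set function $g$, let $V^g_\ell(j)$ be its expected value on the union of the plans of $j$ independent uniform elements of $W_\ell$. Put $s=m^L$. Then $V_0^g(s)$ is the average value of $s$ independently drawn decisions, and $V_L^g(1)$ is the average value of a plan at the top level.

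**Lemma 5.1.** *For every $(k,m,L)$-tower and every $g\in\mathcal N_k$,*

$$V_0^g(s)\le8\cdot5^Lm^{k-1}\,V_L^g(1).$$

The proof applies (4) at every level. The factor $m^{k-1}$ reflects the number of terms in (4), but it is paid only once for the whole tower. This is why $k$ will not affect the exponent $1/3$.

### 5.2. The hard function

**Lemma 5.2.** *Let $m\ge k\ge2$, $L\ge1$, $s=m^L$ and $n\ge44s^3$. There are a $(k,m,L)$-tower and a polymatroid $r$ on $N$ such that*

$$V_0^r(s)\ge s/16,\qquad r(A(x))\le(9(k+1))^L\log_2n\quad\text{for all }x\in W_L.$$

Balancing $m$ against $L$ gives the main result.

**Theorem 5.3.** *There is an absolute constant $C$ with the following property. For all $n,k\ge2$ there is a nonzero polymatroid $r$ on $N$ such that, if $g\in\mathcal N_k$ approximates $r$ within $\rho$, then*

$$\rho\ge n^{1/3}\exp\big(-C\sqrt{k\ln k\,\ln n}\,\big).$$

The bound is $n^{1/3-o(1)}$ whenever $k=o(\log n/\log\log n)$. Since the classes $\mathcal N_k$ are nested, letting $k$ grow slowly gives one sequence of polymatroids that defeats every fixed in-degree.

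## 6. Binary Networks

With binary variables, bounded in-degree constrains each pairwise synergy separately. Let $\Delta_i$ denote the change in a function when argument $i$ is raised one step, and put $I_{ij}=-\Delta_i\Delta_j$. For a gain $g$, the number $I_{ij}g(K)\ge0$ measures the subsynergy of $i$ and $j$ in the context $K\subseteq N\setminus\{i,j\}$.

**Lemma 6.1.** *Let $g\in\mathcal B_k$ and $i\ne j$. There are nonnegative decreasing functions $a^{ij}_A$ such that, for all $K\subseteq N\setminus\{i,j\}$,*

$$I_{ij}g(K)=\sum_{A\subseteq K,\ |A|\le k-2}a^{ij}_A(K).$$

Thus each contribution to the subsynergy is switched on by at most $k-2$ other decisions, and further decisions can only weaken it. With this information a tower of one level suffices.

**Lemma 6.2.** *For every $(k,m,1)$-tower with $n\ge88km$ and every $g\in\mathcal B_k$,*

$$V_0^g(m)\le352k\,V_1^g(1).$$

**Theorem 6.3.** *There is an absolute constant $c_0>0$ with the following property. For all $n,k\ge2$ there is a nonzero polymatroid $r$ on $N$ such that, if $g\in\mathcal B_k$ approximates $r$ within $\rho$, then*

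$$\rho\ge\frac{c_0\,n^{1/3}}{k^2\log_2n}.$$

To approximate all polymatroids within a constant, binary subsynergistic networks therefore need in-degree $\Omega(n^{1/6}/\sqrt{\log n})$.

## 7. Related Work

### 7.1. From local to global properties

The passage from local to global submodularity is due to Wellman [16] for acyclic networks of ordered variables. Mossel and Roch [12] proved it for binary threshold networks that may contain cycles, settling a conjecture of Kempe, Kleinberg and Tardos [11]. Chen et al. [5] extended the acyclic binary case to alternating differences of higher order. Salek, Shayandeh and Kempe [15] characterized the threshold models that reduce to random OR gates.

In these local-to-global theorems, the conclusion is the sign condition assumed at the nodes. Theorem 4.2 assumes only first- and second-order signs and draws a further conclusion from the in-degree.

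Carter [4] showed that Wellman's arc reversal rule fails for non-binary variables. Nothing here uses reversal.

### 7.2. Representation of submodular functions

The closest earlier bound concerns *coverage functions*, the nonnegative combinations of ORs of decisions. Devanur et al. [6] observe that results of Balcan and Harvey [2] and Badanidiyuru et al. [1] give a lower bound of $\Omega(n^{1/3}/\log^2n)$ for approximating polymatroids by coverage functions. They obtain an upper bound of $O(\sqrt n\log n)$ from Goemans et al. [9].

Coverage functions lie in $\mathcal B_2$, the smallest class considered here. The argument for them uses the fact that they have short approximate descriptions. My proofs need no such description, which allows them to treat networks of any size.

Exact inexpressibility is known for other kinds of composition. Bilmes and Bai [3] treat nested concave functions of additive ones. Živný, Cohen and Jeavons [17] treat sums of pairwise submodular terms minimized over hidden variables.

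### 7.3. Techniques

Lemma 4.1 relies on Edmonds' min-max theorem [7]. Inequality (3) has the form of the $k$-wise fractional subadditivity of Feige et al. [8], here applied to the overlap. Lemma 5.2 is a multilevel version of the Balcan–Harvey idea of depressing a polymatroid on a sparse random family, and the exponent $1/3$ arises in the same way. Its proof minimizes a counting function over supersets, as in Hrushovski's predimension method [10]. The recursive use of limited independence in a tower is in the spirit of Nisan's generator [13].

## 8. Conclusion

### 8.1. Summary

For subsynergistic QPNs with $n$ binary decisions, finite domains and no observations, I have shown the following.

- In-degree $k$ entails the overlap inequality (3) for exactly those nonnegative weights that satisfy (2).
- The classes of gains grow strictly with $k\ge2$, even after taking limits.
- For fixed $k$, some polymatroids cannot be approximated better than $n^{1/3-o(1)}$.
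- For binary variables, constant-factor approximation of all polymatroids requires polynomial in-degree.

### 8.2. Discussion

The results have mirror images for positive synergy. Suppose a QPN entails an increasing supermodular gain. Reversing every order and negating the utility makes it subsynergistic. The theorems then apply to $g(N)-g(N\setminus S)$, the loss from omitting the decisions in $S$.

The bounds concern networks whose signs entail diminishing returns. By Proposition 3.1, a sparse network can compute the hard function exactly, but its signs will not certify submodularity.

I have not proved a matching upper bound. Nor have I determined whether the polynomial dependence on $k$ in Theorem 6.3 extends to variables with more than two values.

## Appendix A. Proofs

Two elementary facts are used more than once.

*Quantile representation.* A variable with increasing tails can be written as $c=|\{t:f_t(x)\ge\theta\}|$, where $\theta$ is independent and uniform on $(0,1)$. For fixed $\theta$, this is an increasing function of $x$.

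*Substitution.* Partition the arguments of an increasing function $F$ into blocks. Suppose $F$ has decreasing differences in any two arguments from different blocks. Replace the arguments in each block by increasing functions of a single variable, one variable per block. The result is increasing and has decreasing differences, because each of its mixed differences telescopes into a sum of mixed differences of $F$ across blocks.

### Proposition 3.1

**Proof.** Let $0=\gamma_0<\gamma_1<\cdots$ be the values of $g$. Then $g=\sum_{j\ge1}(\gamma_j-\gamma_{j-1})\mathbf 1[g\ge\gamma_j]$. Each indicator is a monotone Boolean function, so it is computed by two-input AND and OR gates. Any convex combination of the outputs is computed by a tree of variables with $\Pr(c=1\mid a,b)=\theta a+(1-\theta)b$. Let the utility be a suitable multiple of the last variable. □

### Theorem 3.2

**Proof.** *Standard models have polymatroid gains.* This is Wellman's result, but we need an explicit formula. Order the variables topologically, decisions first. Starting from $h=u$, average out the chance variables from last to first.

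Suppose $h(x,c)$ is increasing with decreasing differences, where $c$ is the last remaining variable. The increments $d_t(x)=h(x,t)-h(x,t-1)$ are nonnegative and decreasing. Averaging gives

$$h'(x)=h(x,0)+\sum_tf_t(x)d_t(x),\tag{A.1}$$

which is increasing by the quantile representation. Write $x+i$ for $x$ with argument $i$ raised one step. Expanding the products gives

$$\begin{aligned}I_{ij}h'(x)={}&\sum_z\Pr(c=z\mid x+i+j)\,I_{ij}h(x,z)+\sum_tI_{ij}f_t(x)\,d_t(x)\\&+\sum_t\Delta_if_t(x+j)\,(-\Delta_jd_t(x))+\sum_t\Delta_jf_t(x+i)\,(-\Delta_id_t(x)).\end{aligned}\tag{A.2}$$

Every term is nonnegative. By induction, a QPN with all links positive and all synergies negative is subsynergistic. Every standard model is a model of such a QPN.

*Closure properties of standard models.* To combine two gains, place their models side by side on the same decisions. Replace each value node by a binary variable whose probability is a positive affine transform of its utility. Add a new value node whose utility is a nonnegative combination of these two variables.

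For (1), turn each old decision $j$ into a chance variable. It equals 1 if $j\in B$. Otherwise it is the OR of the new decisions $i$ with $j\in A_i$, computed by two-input gates. Both constructions preserve standard form, binary domains, and in-degree at most $k$.

*Standard form.* Consider a model of a subsynergistic QPN. It remains to express its gain as an average of gains of standard models on subsets of its variables, with no increase in in-degree.

Discard the nodes with no path to $v$. Call a node *live* if it is a decision or a descendant of one. If $v$ is not live, the gain is zero. The joint distribution of the non-live variables does not depend on the plan, so we may condition on their values.

Take any path from a decision to $v$. The QPN has a model in which all chance variables off the path are constant. In it, each node on the path copies or negates its predecessor on the extreme values, as the link sign permits. All synergy signs are satisfied, since no table depends on two arguments. The gain of this model must be increasing. Hence the path has no $?$ link, and the product of its signs is $+$.

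It follows that all paths from decisions to a given live node have the same sign. Reverse the order of each variable for which this sign is negative, adjusting the labels accordingly. All links between live nodes are now positive.

Say that $y$ *dominates* a live variable $z$ if every path from a decision to $z$ contains $y$. The earliest dominator of $z$, possibly $z$ itself, is its *head*. If $y$ dominates $z$, the dominators of $z$ that come no later than $y$ are exactly the dominators of $y$. So $y$ and $z$ have the same head. If $z$ is not its own head, its head dominates all its live predecessors, and they too have that head.

Let $y,z$ be live predecessors of a node $w$, with different heads. They have no common dominator. By Menger's theorem there are disjoint paths to $y$ and $z$ from two distinct decisions. Suppose the synergy of $y,z$ on $w$ were $+$ or $?$. We could copy the two decisions along these paths, compute their AND at $w$, and copy the result to $v$. That gain is not submodular. So the synergy is $-$ or $0$.

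Finally, use the quantile representation for each live chance variable that is not its own head, and condition on its $\theta$. Each such variable becomes an increasing function of its head. Substitute these functions into the remaining tables and the utility. By the substitution fact, the result is a standard model on the heads. No node has more predecessors than before. □

### Lemma 4.1

**Proof.** We use Edmonds' theorem [7] in the following form. If $\psi$ is submodular on the subsets of $P$ and $\psi(\emptyset)=0$, there is $z\in\mathbb R^P$ such that

$$\sum_{i\in S}z_i\le\psi(S)\ \text{ for all }S,\qquad\sum_{i\in P}z_i=\psi(P),\qquad\sum_{i\in P}\min(z_i,0)=\min_S\psi(S).$$

Apply this to $\psi-\psi(\emptyset)$, where $\psi$ is any nonnegative submodular function. The affine function $a(S)=\psi(\emptyset)+\sum_{i\in S}z_i$ has the same minimum as $\psi$. Thus $0\le a\le\psi$, and $a=\psi$ at $\emptyset$ and $P$.

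Put $f'_{q+1}=0$ and work downward. Suppose $f'_{t+1}$ is affine and at most $f_t$. Then $\psi=f_t-f'_{t+1}$ is nonnegative and submodular. Take $a$ as above and set $f'_t=f'_{t+1}+a$. This function is affine and satisfies $f'_{t+1}\le f'_t\le f_t$, with equality on the right at $\emptyset$ and $P$. Since $f_t\le f_{t-1}$, the construction continues. The slope of $f'_t$ in $i$ is

$$f'_t(P)-f'_t(P\setminus\{i\})\ge f_t(P)-f_t(P\setminus\{i\})\ge0.$$

The $f'_t$ are therefore the tails of distributions $\mu_S=\mu_\emptyset+\sum_{i\in S}\eta_i$. Each $\eta_i$ is a signed measure with total mass zero and nonnegative tails. Split it into positive and negative parts, $\eta_i=\eta_i^+-\eta_i^-$. Then

$$\mu_S=\nu+\sum_{i\in S}\eta_i^++\sum_{i\in P\setminus S}\eta_i^-,\qquad\nu=\mu_\emptyset-\sum_{i\in P}\eta_i^-.$$

The measure $\nu$ is nonnegative, because $\nu(y)=\mu_S(y)$ for $S=\{i:\eta_i(y)<0\}$. It accounts for a mixture of constant tables.

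The measures $\eta_i^+$ and $\eta_i^-$ have equal mass, and the first has larger tails. If that mass is nonzero, normalize them and apply the quantile representation. This expresses the pair as a mixture of increasing functions of decision $i$. □

### Theorem 4.2 and Corollary 4.3

**Proof.** Define the linear functional $\Lambda(g)=\sum_A\lambda_AD_g(A)-D_g(N)$. Since $n\ge k$, condition (2) also holds when $|P|<k$. We prove $\Lambda(g)\ge0$ for standard models, by induction on the number of chance variables.

If there are none, $g$ depends on a set $P$ of at most $k$ decisions. Then $D_g\ge0$, and $D_g(A)=D_g(N)$ whenever $A\supseteq P$. So (2) gives $\Lambda(g)\ge0$.

Otherwise let $c$ be the first chance variable. Its predecessors form a set $P$ of at most $k$ decisions. Replace its table by that of Lemma 4.1, and call the new gain $g'$. Each deterministic component of the new table can be substituted into the successors of $c$. This gives a standard model with in-degree at most $k$ and one fewer chance variable. As $g'$ is an average of their gains, $\Lambda(g')\ge0$.

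Now average out all chance variables except $c$. By (A.1), the difference $e=g-g'$ is

$$e(S)=\sum_t\phi_t(S\cap P)\,d_t(S),\qquad\phi_t=f_t-f'_t,$$

where each $d_t$ is nonnegative and decreasing. Each $\phi_t$ is nonnegative, submodular, and zero at $\emptyset$ and $P$. Consequently

$$e(A)\le\sum_t\sum_{i\in A\cap P}\phi_t(\{i\})\,d_t(\{i\})=\sum_{i\in A}e(i),$$

so $D_e(A)\ge0$ for every $A$. If $A\supseteq P$, then $e(A)=0$ and $D_e(A)=\sum_{i\in P}e(i)=D_e(N)$. Condition (2) gives $\Lambda(e)\ge0$. Hence $\Lambda(g)=\Lambda(g')+\Lambda(e)\ge0$.

For the converse, suppose (2) fails at $P$. The function $g(S)=\min(|S\cap P|,k-1)$ lies in $\mathcal B_k$. Its overlap is one on supersets of $P$ and zero elsewhere, so it violates (3).

The function in Corollary 4.3 is the utility of a single value node with $k+1$ predecessors. Its overlap is one on $N$ and zero on all $k$-sets. It therefore violates (4), which is preserved under limits. □

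### Lemma 5.1

**Proof.** Drop the superscript $g$. We show that for $\ell<L$ and every integer $J\ge8m^{k-1}$,

$$V_\ell(mJ)\le5V_{\ell+1}(J).\tag{A.3}$$

Fix a plan $B$. Let $B_a$ be the union of $B$ with the plans of the first $a$ terms of an independent uniform sequence in $W_\ell$. Let $x$ be an independent uniform element of $W_{\ell+1}$. Put

$$\phi_a=\mathbb E[g(B_{a+1})-g(B_a)],\qquad\gamma=\mathbb E[g(B\cup A(x))-g(B)].$$

The $\phi_a$ are nonnegative and decreasing, since $g$ is a polymatroid. Applying (5) to the first child of $x$ gives $\gamma\ge\phi_0/2$.

For given $B_a$ and $x$, form $\tilde g\in\mathcal N_k$ by (1), with base $B_a$ and plans $A(x(1)),\dots,A(x(m))$. Submodularity and (4) give

$$\gamma\ge\mathbb E\,\tilde g(\{1,\dots,m\})\ge\sum_i\mathbb E\,\tilde g(i)-\sum_{|P|=k}\mathbb E\,D_{\tilde g}(P).$$

For fixed $B_a$, each $\tilde g(i)$ and each $D_{\tilde g}(P)$ is a nonnegative function of at most $k$ children. So (5) lets us compare with independent uniform children:

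$$\mathbb E\,\tilde g(i)\ge\tfrac12\phi_a,\qquad\mathbb E\,D_{\tilde g}(P)\le2\Big(k\phi_a-\sum_{j=0}^{k-1}\phi_{a+j}\Big)\le2k(\phi_a-\phi_{a+k}).$$

Sum over $0\le a<mJ$. Since $\sum_a(\phi_a-\phi_{a+k})\le k\phi_0\le2k\gamma$, we get

$$mJ\gamma\ge\frac m2\sum_{a<mJ}\phi_a-4k^2\binom mk\gamma.$$

Because $k^2/k!\le2$, we have $4k^2\binom mk\le8m^k\le mJ$. Therefore

$$V_\ell(mJ)-g(B)\le\sum_{a<mJ}\phi_a\le4J\gamma.$$

Now let $B$ be the union of the plans of $j<J$ independent uniform elements of $W_{\ell+1}$. Taking expectations and using monotonicity,

$$V_\ell(mJ)-V_{\ell+1}(J)\le4J\,[V_{\ell+1}(j+1)-V_{\ell+1}(j)].$$

Averaging over $j=0,\dots,J-1$ proves (A.3).

With $J_0=8m^{k-1}$, monotonicity, (A.3) and subadditivity give

$$V_0(s)\le V_0(m^LJ_0)\le5^LV_L(J_0)\le5^LJ_0V_L(1).\qquad\square$$

### Lemma 5.2

**Proof.** Take $|W_\ell|=M_\ell=n^{(k+1)^\ell}$, and choose all children independently and uniformly.

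*Step 1: the tower property.* It suffices to verify (5) for $j=k$, as the other cases follow by summation. Put $M=M_{\ell-1}$, so that $M\ge44k^3\ge352$. The number of elements of $W_\ell$ with prescribed children in $k$ prescribed positions is binomial with mean $M$. By Chernoff's bound, it lies outside $[M/2,2M]$ with probability at most $2e^{-M/8}$.

There are at most $M^{2k}\le e^{M/12}$ prescriptions. Summing $2e^{-M/24}$ over the levels, (5) fails with probability less than $1/4$.

*Step 2: few repeated children.* Put $\beta_\ell=\log_2(2M_\ell/n)$. These numbers increase with $\ell$, and $\beta_0=1$. For $\ell\ge1$ we have $\frac12\log_2M_\ell\le\beta_\ell\le\log_2M_\ell$. For a set $H$ of tower elements, let $\beta(H)$ be the sum of $\beta_\ell$ over its members, where $\ell$ is the member's level. Then

$$\sum_{H\subseteq W_1\cup\dots\cup W_L}2^{-4\beta(H)}\le\prod_{\ell\ge1}(1+M_\ell^{-2})^{M_\ell}\le1+4n^{-3}.\tag{A.4}$$

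Put $Z=8s^2$. Fix $j<L$ and a nonempty set $H$ of elements of levels above $j$. Take the distinct elements of $W_{j+1}$ that belong to $H$ or descend from it, and list their children with multiplicity. The list has length $\nu\le s|H|$. Given the choices at levels above $j+1$, its entries are independent and uniform in $W_j$.

Call $(j,H)$ *bad* if the list has at most $Z$ distinct entries and at least $t=\lceil4\beta(H)/\beta_j\rceil$ entries repeat an earlier one. Since $t\ge|H|$ and $esZ\le n/2$, this has probability at most

$$\binom\nu t\Big(\frac Z{M_j}\Big)^t\le\Big(\frac{esZ}{M_j}\Big)^t\le2^{-\beta_jt}\le2^{-4\beta(H)}.$$

By (A.4), some pair is bad with probability at most $4L/n^3<1/4$. Fix a tower with no bad pair.

*Step 3: a counting function.* Call a set $X$ of tower elements *closed* if it contains the children of its members. Write $X_j=X\cap W_j$, with $X_{L+1}=\emptyset$. A *top* of $X$ is a member that is not a child of another member. Give each element of level $\ell$ the weight $b_\ell=9^\ell\beta_\ell$, and let $w(X)$ be the total weight of the tops. Define

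$$\pi(X)=\sum_{j=0}^Lb_j\big(|X_j|-m|X_{j+1}|\big).$$

Unions and intersections of closed sets are closed, and

$$\pi(X\cup Y)+\pi(X\cap Y)=\pi(X)+\pi(Y).\tag{A.5}$$

Let $c_j$ count the repeats in the list of children of $X_{j+1}$. Then $\pi(X)=w(X)-\sum_jb_jc_j$. Let $H_j$ be the set of tops of levels above $j$. Every member of $X_{j+1}$ belongs to $H_j$ or descends from it. So if $|X|\le Z$, Step 2 gives $c_j\le4\beta(H_j)/\beta_j$.

A top of level $\ell$ then contributes $4\beta_\ell\sum_{j<\ell}9^j\le b_\ell/2$ to the resulting bound on $\sum_jb_jc_j$. Hence

$$w(X)/2\le\pi(X)\le w(X)\quad\text{for closed }X\text{ with }|X|\le Z.\tag{A.6}$$

*Step 4: the polymatroid.* Define

$$r(S)=\min\big(\{s\}\cup\{\pi(X):X\text{ closed},\ S\subseteq X,\ |X|\le Z\}\big).$$

This function is increasing, and $r(\emptyset)=0$ by (A.6). We check that $r(S\cup T)+r(S\cap T)\le r(S)+r(T)$. If $r(S)$ or $r(T)$ equals $s$, this follows from monotonicity and $r\le s$.

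Otherwise let $X$ and $Y$ attain the two minima. By (A.6), each has fewer than $2s$ tops. An element and its descendants number at most $2s$, so $|X|,|Y|\le4s^2$. Thus $X\cup Y$ and $X\cap Y$ are admissible for $S\cup T$ and $S\cap T$, and (A.5) gives the inequality.

For $x\in W_L$, take $X$ to consist of $x$ and its descendants. Then $r(A(x))\le b_L\le(9(k+1))^L\log_2n$.

*Step 5: random plans.* Draw $s$ independent uniform decisions, and let $S$ be the set drawn. They fail to be distinct with probability at most $s^2/(2n)<1/4$.

Suppose they are distinct and $r(S)<s/8$. By (A.6), $S$ lies in a closed $X$ with $w(X)<s/4$. Let $H$ be the set of tops of $X$ of positive level. Then $4\beta(H)<s/4$, and fewer than $s/4$ tops have level zero. So more than $3s/4$ of the draws lie in $\bigcup_{x\in H}A(x)$, a set of size at most $s^2$.

By (A.4), at most $2\cdot2^{s/4}$ sets $H$ satisfy $4\beta(H)<s/4$. Since $s^2/n\le2^{-6}$, the event has probability at most

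$$2\cdot2^{s/4}\cdot2^s\cdot(2^{-6})^{3s/4}<1/4.$$

Thus $r(S)\ge s/8$ with probability at least $1/2$, and $V_0^r(s)\ge s/16$. □

### Theorem 5.3

**Proof.** Put

$$Q=\sqrt{k\ln k\,\ln n},\qquad L=\lceil Q/\ln k\rceil,\qquad m=\lfloor(n/44)^{1/(3L)}\rfloor.$$

Then $Q>0.9$ and $Q\ge\ln k$, so $k^L\le e^{2Q}$. If $m<k$, then $(n/44)^{1/3}<e^{2Q}$. For large enough $C$ the claimed bound is then at most one, and any nonzero polymatroid will do.

Otherwise take the tower and the function $r$ of Lemma 5.2. If $r\le g\le\rho r$ with $g\in\mathcal N_k$, Lemma 5.1 gives

$$\frac s{16}\le V_0^g(s)\le8\cdot5^Lm^{k-1}\rho\,(9(k+1))^L\log_2n.$$

Since $s\ge2^{-L}(n/44)^{1/3}$,

$$\rho\ge\frac{(n/44)^{1/3}}{128\,m^{k-1}(90(k+1))^L\log_2n}.$$

Finally, $m^{k-1}\le n^{k/(3L)}\le e^{Q/3}$, and $(90(k+1))^L\le k^{9L}\le e^{18Q}$. The remaining factors are also $e^{O(Q)}$. □

### Lemma 6.1

**Proof.** Let $\mathcal K_p$ be the set of finite sums of functions $x^Aa(x)$ on a Boolean cube, where $x^A=\prod_{l\in A}x_l$, $|A|\le p$, and $a$ is nonnegative and decreasing. This set is preserved when a variable is fixed to zero. The product of members of $\mathcal K_p$ and $\mathcal K_{p'}$ lies in $\mathcal K_{p+p'}$.

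Every nonnegative function of at most $p$ variables lies in $\mathcal K_p$, as one sees by expanding it in the indicators of their assignments. Every nonnegative increasing submodular $f$ lies in $\mathcal K_1$, since

$$f(x)=f(0)+\sum_lx_l\,\Delta_lf(x_1,\dots,x_{l-1},0,\dots,0).$$

Take a binary standard model for $g$, and average out its variables as in (A.1). We show that at every stage $I_{ij}h\in\mathcal K_{k-2}$ for all pairs of remaining variables, as a function of the others. Initially $I_{ij}u$ is nonnegative, and it either vanishes or depends on at most $k-2$ variables.

For the inductive step, use (A.2) with the single tail $f$ and increment $d$. The second term is $I_{ij}f\in\mathcal K_{k-2}$ times $d\in\mathcal K_0$. In the third term, $\Delta_if(x+j)\in\mathcal K_0$, and $-\Delta_jd(x)$ is $I_{jc}h$ restricted to $x_i=0$. So this term lies in $\mathcal K_{k-2}$, and the fourth is symmetric.

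For the first term, write $\hat f(x)=f(x+i+j)$ and consider one summand of $I_{ij}h$, with index set $A$ and coefficient $a(x,c)$. If $c\notin A$, averaging gives

$$x^A\big[(1-\hat f(x))\,a(x,0)+\hat f(x)\,a(x,1)\big].$$

The bracket is decreasing, because $a$ is decreasing and $\hat f$ is increasing. If $c\in A$, averaging gives $x^{A\setminus\{c\}}\hat f(x)\,a(x,1)$. This lies in $\mathcal K_{k-2}$ because $\hat f\in\mathcal K_1$. □

### Lemma 6.2

**Proof.** Extend $\Delta_ig$, $I_{il}g$ and $a_A^{il}$ to all plans by ignoring the differenced decisions. Let $R$ contain each decision independently with probability $p$, and put $\Phi(p)=\mathbb E\,g(R)$. Differentiating and using Lemma 6.1,

$$\Phi'(p)=\sum_i\mathbb E\,\Delta_ig(R),\qquad-\Phi''(p)=\sum_{i\ne l}\sum_Ap^{|A|}\,\mathbb E\,a_A^{il}(R\cup A).\tag{A.7}$$

Here $(i,l)$ is an ordered pair, and $A\subseteq N\setminus\{i,l\}$ has size at most $k-2$.

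Put $\kappa=22k$ and $p^*=\kappa m/n\le1/4$. Let $x$ be uniform in $W_1$ and independent of $R$, and let $S_j=\{x(1),\dots,x(j)\}$. Fix $0\le j<m$ and $p\in[\kappa j/n,\kappa(j+1)/n]$. Let $E_i$ be the event that $x(j+1)=i$ and $i\notin R\cup S_j$. By submodularity,

$$T_j:=\mathbb E[g(S_{j+1})-g(S_j)]\ge\sum_i\mathbb E\big[\mathbf 1_{E_i}\,\Delta_ig(R\cup S_j)\big].$$

Add the elements of $S_j$ to $R$ one at a time. Since the functions $a_A^{il}$ are decreasing, Lemma 6.1 gives

$$\Delta_ig(R\cup S_j)\ge\Delta_ig(R)-\sum_{l\in S_j\setminus\{i\}}\ \sum_{A\subseteq R\cup S_j}a_A^{il}(R\cup A).$$

The event $E_i$ is independent of $\Delta_ig(R)$. By (5), its probability is at least

$$(1-p)\Big(\frac1{2n}-\frac{2m}{n^2}\Big)\ge\frac1{4n}.$$

For the subtracted terms, put $q=j/n\le p/\kappa$. Sum over the part $A'$ of $A$ that is missing from $R$, and apply (5) to $|A'|+2\le k$ positions:

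$$\begin{aligned}\Pr\big(x(j+1)=i,\ l\in S_j,\ A\subseteq R\cup S_j\big)&\le\sum_{A'\subseteq A}\frac2n\,q^{1+|A'|}p^{|A\setminus A'|}\\&=\frac{2q}n(p+q)^{|A|}\le\frac{2e}{\kappa}\cdot\frac{p^{1+|A|}}n\le\frac{p^{1+|A|}}{8n}.\end{aligned}$$

This event depends only on $x$ and $R\cap A$, so it is independent of $a_A^{il}(R\cup A)$. With (A.7) we obtain

$$T_j\ge\frac{2\Phi'(p)+p\Phi''(p)}{8n}.$$

Average over the allowed interval of $p$, whose length is $\kappa/n$, and sum over $j$:

$$V_1^g(1)\ge\frac1{8\kappa}\int_0^{p^*}(2\Phi'+p\Phi'')\,dp=\frac{\Phi(p^*)+p^*\Phi'(p^*)}{8\kappa}\ge\frac{\Phi(p^*)}{176k}.$$

At $p=p^*$, the size of $R$ is binomial with mean at least $44m$. By Chebyshev's inequality it is at least $m$ with probability at least $1/2$. Given any such size, $R$ can be coupled to contain $m$ independent uniform draws. Hence $\Phi(p^*)\ge V_0^g(m)/2$. □

### Theorem 6.3

**Proof.** Put $m=\lfloor(n/44)^{1/3}\rfloor$. If $m<k$, the claimed bound is at most one for small enough $c_0$. Otherwise $n\ge44m^3\ge88km$. Take $r$ from Lemma 5.2 with $L=1$. If $r\le g\le\rho r$ with $g\in\mathcal B_k$, Lemma 6.2 gives

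$$m/16\le V_0^g(m)\le352k\cdot\rho\cdot9(k+1)\log_2n,$$

which is the stated bound. □
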